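# How Much Optimization Can a Static Reward-Model Benchmark Predict?

Claude

*Autonomous unpublished manuscript*

## Abstract

Static benchmarks are used to choose a reward model (RM) before KL-regularized policy optimization. They are expected to be informative only while the policy stays near its reference. We determine how near, in the worst case, for exact optimization and a bounded target reward. A benchmark with $N$ target labels collected in advance and $k$ scored responses per prompt has the horizon

$$H=\log\min\{k^2,\ k\log(1+N/k)\}.$$

For an arbitrary RM and $\Omega(\varepsilon^{-2})$ prompts, a rank statistic estimates the downstream gain within $O(\varepsilon)$ whenever the optimized policy keeps its log-likelihood ratio below $H-O(\log(1/\varepsilon))$ with probability $1-\varepsilon$. If this log-ratio may reach $H+O(\log(1/\varepsilon))$, no such benchmark reliably separates a nearly optimal RM from a nearly worst one.

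For fully labeled reference samples and rewards in $[0,B]$, we also obtain exact constants. At optimization strength $t$, unlimited prompts leave a worst-case identified set of half-width $\tanh(tB/4)^k$, and an explicit smaller exponent gives the limiting minimax error with finitely many prompts. At matched KL distance, with fully labeled samples, a uniform bound on the likelihood ratio, and at least a fixed power of $H$ prompts, the horizon falls to $H-2\log\log H+O(1)$.

## 1 Introduction

Training a policy against every candidate RM is costly, so candidates are usually compared on a fixed collection of labeled responses. Anonymous (2027) ask what such a comparison identifies about the optimized policy. They show that response ordering and reward variance are insufficient. For a known, norm-bounded linear reward class, they give conditions under which a few target-directed scores settle the comparison after a finite policy change. They conclude that static evaluation supports only a limited amount of optimization.

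That analysis does not say what the limit is. Its finite-optimization conditions are sufficient only, and they require the features and the target on the whole reference support. A real benchmark sees a few responses per prompt. It therefore does not even know the prompt-wise normalizers of the optimized policy.

Two existing results suggest different answers. Importance sampling from $N$ draws reaches a KL distance of about $\log N$ (Chatterjee & Diaconis, 2018). For binary outcomes, $k$ attempts on each of $n$ tasks determine pass@$M$ up to $M\asymp\min\{k^2,k\log n\}$ (Zhang et al., 2026). The first concerns a single distribution, and the second concerns one unknown probability per task. In RM evaluation, every prompt has its own unknown joint law of real-valued scores and targets. We solve this problem through three questions.

**RQ1: How much uncertainty do $k$ responses per prompt leave about a bounded reward?** For rewards in $[0,B]$ and fully labeled samples, the worst-case half-width is exactly $\tanh(tB/4)^k$ (Theorem 3.1). With $n$ prompts, the minimax error is $\tanh(tB/4)^{d}+o(1)$ as $n,k\to\infty$, for an explicit $d=d(n,k)\le k$ (Theorem 3.2).

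**RQ2: How far can a benchmark predict when nothing is assumed about the RM?** It can predict up to log-likelihood ratio $H$, within an additive constant that depends on the accuracy (Theorems 4.2 and 4.3). With enough prompts this is $2\log k$, twice the reach of Gibbs optimization on the sampled responses themselves. Knowing the entire target and choosing responses adaptively extends the worst-case horizon of a fully labeled sample by at most a constant.

**RQ3: Does comparing at matched KL distance change the answer?** Yes. The benchmark must also infer how much of the KL budget is spent on responses it has not seen. For fully labeled samples with enough prompts, this costs $2\log\log H+O(1)$ nats. Without a bound on the likelihood ratio, the gain can remain undetermined at arbitrarily small KL distances (Theorem 4.5).

The upper bounds for RQ2 and RQ3 come from one identity. After noise is added to the RM scores, their within-prompt ranks give unbiased estimates of both the utility and the KL distance of capped Gibbs policies, averaged over the cap. No normalizer is estimated.

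## 2 Preliminaries and problem setup

### 2.1 Rewards and optimized policies

An *instance* consists of a prompt distribution $D_X$, a reference policy $\pi_0$, a target reward $r_G$ with values in $[-1,1]$, and a real-valued candidate reward $r$. Prompt and response sets are finite but arbitrarily large. As in Anonymous (2027), for $t>0$ let

$$\pi_t(y\mid x)\propto\pi_0(y\mid x)e^{tr(x,y)},\qquad U(\pi)=\mathbb E_x\mathbb E_{y\sim\pi}[r_G],\qquad G_t=U(\pi_t)-U(\pi_0).$$

Write $\rho_r(t)=\mathbb E_x\mathrm{KL}(\pi_t\|\pi_0)$. For an attainable $\rho>0$, let $t_r(\rho)$ solve $\rho_r(t)=\rho$, and put $G_\rho=G_{t_r(\rho)}$. We measure policy movement by the likelihood ratio and its tail,

$$w_t=\pi_t/\pi_0,\qquad \tau_t(\kappa)=\Pr_{x\sim D_X,\ y\sim\pi_t}[w_t(x,y)>\kappa].$$

The mean of $\log w_t$ under $\pi_t$ is $\rho_r(t)$.

### 2.2 Static benchmarks

A *reference bank* draws $n$ independent prompts and $k$ independent responses from $\pi_0$ for each. It records every candidate score, together with the target values of the first $\ell$ responses to each prompt, where $1\le\ell\le k$. Only these numbers, grouped by prompt, are retained.

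The bank has $N=n\ell$ labels and is *fully labeled* if $\ell=k$. Its *score law* is the distribution of one prompt's record, which is what unlimited prompts would reveal. For a fully labeled bank with $k\ge2$, the score law determines pairwise accuracy, reward variance and Best-of-$j$ utility for all $j\le k$.

Throughout,

$$K=\min\{k^2,\ k\log(1+N/k)\},\qquad H=\log K.$$

The letters $c,C$ denote positive absolute constants. The *error* of an estimator is its expected absolute error.

## 3 From sampled responses to exact identification limits

In this section the bank is fully labeled and $0\le r\le B$, with $B$ known. Put $q=\tanh(tB/4)$.

### 3.1 Unlimited prompts

**Theorem 3.1 (Exact identified width).** *Fix $k\ge1$ and $t,B>0$. Among pairs of instances with the same score law, the largest difference in $G_t$ is exactly $2q^k$. It is attained by instances in which $r$ is an increasing affine function of $r_G$. An explicit statistic of one prompt's record has bias at most $q^k$ on every instance.*

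A comparison of two RMs is therefore settled when the means of their statistics differ by more than $2q^k$. Perfect accuracy does not remove the uncertainty about the gain. With response pairs and $tB=5$, the width is about $1.44$, while the whole target range is $2$.

For large $tB$, we have $\log(1/q)\sim2e^{-tB/2}$, so the transition occurs at $tB\approx2\log k$. Gibbs optimization on the bank itself already fails near $tB\approx\log k$. A rewarded set of reference mass $\varepsilon/k$ is usually absent from the bank, yet it dominates $\pi_t$ once $e^{tB}\ge k/\varepsilon^2$.

### 3.2 Finitely many prompts

Let

$$I(v)=\tfrac12\big[(1+v)\log(1+v)+(1-v)\log(1-v)\big],\qquad 0\le v\le1.$$

For $n\ge2$, define $d=d(n,k)\in(0,k]$ by

$$kI(d/k)=\min\{k\log2,\ \tfrac12\log n\}.$$

**Theorem 3.2 (Limiting minimax error).** *Let $\mathrm{Err}_{n,k}(t,B)$ be the minimax error for estimating $G_t$ over instances with $0\le r\le B$. As $\min\{n,k\}\to\infty$, at any relative rate,*

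$$\sup_{t,B>0}\ \big|\mathrm{Err}_{n,k}(t,B)-\tanh(tB/4)^{d(n,k)}\big|\longrightarrow0.$$

A finite bank thus behaves like an unlimited one with $d$ responses per prompt. Here $d\sim\sqrt{k\log n}$ when $\log n=o(k)$, and $d=k$ when $n\ge4^k$. The transition has the same shape in every regime: at $tB=2\log d+s$, the minimax error tends to $\exp(-2e^{-s/2})$.

## 4 From bounded rewards to arbitrary rewards

The statistic of Section 3 needs a known interval containing all scores. We now drop that assumption and allow $\ell<k$.

### 4.1 What within-prompt ranks identify

For $a\in(0,1]$, define the *capped Gibbs policy*

$$\pi^{t,a}(y\mid x)=a^{-1}\pi_0(y\mid x)\min\{s_xe^{tr(x,y)},1\},$$

where $s_x>0$ is the smallest value that normalizes it. It equals $\pi_t$ on every prompt where $w_t\le1/a$.

Give each sampled response an independent $V_i\sim\mathrm{Unif}(0,1)$. Let $R_i\in\{0,\dots,k-1\}$ be its rank within its prompt, in decreasing order of $tr(x,y_i)-\log V_i$.

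Call a probability measure $\omega$ on $(0,1]$ *admissible* if $Q(u)=\int_{[u,1]}a^{-1}\omega(da)$ is a polynomial of degree at most $k-1$. Define weights $c_j$ by

$$Q(u)=\sum_{j=0}^{k-1}c_j\binom{k-1}{j}u^j(1-u)^{k-1-j},$$

and set

$$\widehat U_t=\frac1N\sum_{\text{prompts}}\sum_{i\le\ell}c_{R_i}\,r_G(x,y_i),\qquad
\widehat\rho_t=\frac1{nk}\sum_{\text{prompts}}\sum_{i\le k}c_{R_i}\log V_i+1-\int\log a\,\omega(da).$$

**Proposition 4.1 (Rank identities).** *For every instance, every $t>0$ and every admissible $\omega$,*

$$\mathbb E\widehat U_t=\bar U(t):=\int U(\pi^{t,a})\,\omega(da),\qquad
\mathbb E\widehat\rho_t=\bar\rho(t):=\int\mathbb E_x\mathrm{KL}(\pi^{t,a}\|\pi_0)\,\omega(da).$$

Both statistics are invariant to prompt-wise shifts of $r$. The weights may be negative. This allows $\omega$ to concentrate far below $1/k$, at a cost in variance.

### 4.2 The horizon at a common optimization strength

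Let $\widehat G_t$ be $\widehat U_t$ minus the mean of the labels.

**Theorem 4.2 (Prediction below the horizon).** *Let $\varepsilon\in(0,1/2)$ and $n\ge C/\varepsilon^2$. There are weights depending only on $N,k,\varepsilon$ such that, for every instance and every $t>0$,*

$$\mathbb E|\widehat G_t-G_t|\le\varepsilon+2\tau_t(c\varepsilon^3K).$$

The proof also applies to conditionally unbiased labels in $[-1,1]$. If the target is the centered win rate against $\pi_0$, each label can therefore be a single preference judgment against a fresh reference response.

The converse covers two broader kinds of evaluation. Both know $D_X$ and $\pi_0$, may randomize, and choose their queries adaptively.

- A *static design* first reads at most $N$ target values. It then reads the candidates' scores on the labeled responses and on further responses. It may use any number of prompts, but at most $k$ responses per prompt in total.
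- A *target-aware design* knows all of $r_G$. It reads the candidates' scores on at most $k$ responses to each of at most $n$ prompts. For this design, put $N=nk$.

**Theorem 4.3 (No reliable selection above the horizon).** *Fix $\varepsilon\in(0,1/2)$, $t>0$ and the budgets. There are $D_X$, $\pi_0$ and $\rho>0$ such that, for every design of either kind, some target and candidates $r_1,r_2$ satisfy the following, both at strength $t$ and at matched KL distance $\rho$:*

1. *Both optimized policies have likelihood ratio at most $C\varepsilon^{-3}K$ everywhere.*
2. *One candidate has gain at least $1-\varepsilon$, and the other has gain at most $-1+\varepsilon$.*
3. *The design selects the worse candidate with probability at least $1/2-\varepsilon$.*

The two theorems locate the horizon at $H\pm O(\log(1/\varepsilon))$. Table 1 lists its three regimes.

**Table 1:** Horizon of a static benchmark, up to an additive constant.

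| Label budget | Horizon | Effect of more labels |
|---|---|---|
| $N\le k$ | $\log N$ | Same as in importance sampling |
| $k\le N\le ke^k$ | $\log k+\log\log(1+N/k)$ | Doubly logarithmic |
| $N\ge ke^k$ | $2\log k$ | None |

In particular, a target-aware design has the same worst-case horizon as a fully labeled random bank of equal size. Target-directed queries can improve this horizon by more than a constant only under restrictions on the instances, such as the low-dimensional reward class of Anonymous (2027).

If only the mean KL distance is bounded, the error grows linearly with that bound.

**Corollary 4.4 (Error under a mean KL bound).** *As $n,H\to\infty$, the minimax error for estimating $G_t$ from a reference bank, over instances with $\rho_r(t)\le\rho$, lies between $\min\{1,\rho/H\}-o(1)$ and $2\rho/H+o(1)$, uniformly in $\rho>0$.*

### 4.3 The horizon at matched KL distance

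**Theorem 4.5 (Matched-KL estimation).** *Consider a fully labeled reference bank.*

1. *Let $\varepsilon\in(0,1/2)$, $H\ge1$ and $n\ge(H/\varepsilon)^C$. For each $\rho>0$, there is an estimator of $G_\rho$ with error at most $\varepsilon$ on every instance for which $\rho$ is attainable and $w_{t_r(\rho)}\le cK/\log^2(H/\varepsilon)$ everywhere.*
2. *Let $H\ge C$ and $n\ge H$. There are $\rho>0$ and two instances, both with $w_t\le CK/\log^2H$ for all $t$, such that every estimator of $G_\rho$ has error at least $1/4$ on one of them.*
3. *For every $k$, $\rho\in(0,\log2)$ and $\varepsilon>0$, there are two instances with the same score law such that $G_\rho\le\varepsilon$ in one and $G_\rho\ge I^{-1}(\rho)-\varepsilon$ in the other. In both, $I^{-1}(\rho)$ is the largest gain of any policy with mean KL distance at most $\rho$.*

At any fixed accuracy below $1/4$, parts 1 and 2 place the horizon at $H-2\log\log H+O(1)$. The loss arises because unseen responses on a fraction $1/H$ of the prompts can consume a constant amount of KL. Part 3 shows that a small KL budget cannot replace the assumption on the likelihood ratio.

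## 5 Conclusion

Without structural assumptions on the RM, the reach of a static benchmark is set by its number of labels and its number of scored responses per prompt. Once $N$ exceeds $k$, more labels extend that reach very slowly, and never beyond $2\log k+O(1)$.

These are worst-case results for exact Gibbs optimization. They do not describe parameterized training, and the exact constants of Section 3 require a known reward interval and full labeling. They do show that a guarantee beyond the horizon must rely on additional assumptions or on data from the optimized policy.

## A Proofs and constructions

### A.1 Bernstein polynomials

Write $\beta_{k,j}(p)=\binom kjp^j(1-p)^{k-j}$. The *order-$k$ coefficients* of a polynomial $F$ of degree at most $k$ are the numbers $f_j$ with $F=\sum_jf_j\beta_{k,j}$. If $X\sim\mathrm{Bin}(k,p)$, then $\mathbb Ef_X=F(p)$. Expanding in powers of $p$ gives, for every signed measure $\nu$,

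$$\sum_j\Big|\int\beta_{k,j}\,d\nu\Big|\le\sum_{m=0}^k2^m\binom km\Big|\int p^m\,d\nu\Big|.\tag{1}$$

The function $I$ is convex and increasing, and $I(v)=\sup_{y\ge0}(vy-\log\cosh y)$. Also $I(v)\le v^2$, and $I(v)\sim v^2/2$ at zero.

We write $[p]$ for a point mass. We use the two-point bound in this form: if two data laws have total variation at most $\zeta$ and their estimands differ by at least $2\gamma$, every estimator has error at least $\gamma(1-\zeta)$ under one of them.

**Lemma A.1.**

*(a) Let $0<\varepsilon<1$ and $k'=(1-\varepsilon)k$. If $\deg F\le D\le k'$ and $|F|\le1$ on $[0,1]$, its order-$k$ coefficients satisfy $|f_j|\le2\varepsilon^{-1/2}e^{k'I(D/k')}$.*

*(b) If probability measures $\mu_\pm$ on $[0,1]$ share their first $D<k$ moments, then $|\int\beta_{k,j}\,d(\mu_+-\mu_-)|\le4ke^{-kI(D/k)}$.*

*Proof.* (a) The endpoint coefficients are $F(0)$ and $F(1)$. For $0<j<k$, put $u=j/k$ and $z=1-u+ue^{\mathrm i\alpha}$. Then $f_j\beta_{k,j}(u)$ is the $j$th Fourier coefficient of $z^kF(ue^{\mathrm i\alpha}/z)$.

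The point $p=ue^{\mathrm i\alpha}/z$ lies on the ellipse $|p|+|1-p|=1/|z|=:\cosh y$. Bernstein's ellipse inequality gives $|F(p)|\le e^{Dy}$ there, so

$$|z^kF(p)|\le e^{k'I(D/k')}|z|^{\varepsilon k}.$$

For $|\alpha|\le\pi$, we have $|z|^2\le\exp(-4u(1-u)\alpha^2/\pi^2)$. The average of $|z|^{\varepsilon k}$ over $\alpha$ is therefore at most $\sqrt{\pi/(8\varepsilon ku(1-u))}$. Divide by $\beta_{k,j}(u)\ge(8ku(1-u))^{-1/2}$ (Cover & Thomas, 2006, Lemma 17.5.1).

(b) Put $p=\sin^2(\phi/2)$ and expand $\beta_{k,j}(p)=\sum_{m\le k}b_m\cos m\phi$. When $\operatorname{Im}\phi=y$, we have $|p|+|1-p|=\cosh y$, so $|\beta_{k,j}(p)|\le\cosh^ky$. Shifting the contour gives

$$|b_m|\le2\inf_{y\ge0}e^{-my}\cosh^ky=2e^{-kI(m/k)}.$$

The terms with $m\le D$ integrate to zero. Each other term contributes at most $2|b_m|$. ∎

### A.2 The exact identified width

Put $\kappa=e^{tB}$, so that $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and let

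$$\theta_\kappa(p)=\frac{\kappa p}{1+(\kappa-1)p}.$$

**Lemma A.2.** *For every integer $D\ge1$ the following hold.*

*(a) There are polynomials $P_1,P_0$ of degree at most $D$ with $P_1(0)=P_0(1)=0$ and*

$$|\theta_\kappa-P_1|+|1-\theta_\kappa-P_0|\le q^D\quad\text{on }[0,1].$$

*(b) There are finitely supported probability measures $\mu_\pm$ on $[0,1]$ with the same first $D$ moments and $\int\theta_\kappa\,d(\mu_+-\mu_-)=q^D$.*

*Proof.* Let $p=\sin^2(\phi/2)$ with $\phi\in[0,\pi]$. Put $\zeta=e^{\mathrm i\phi}$ and $e^{\mathrm i\psi}=(\zeta-q)/(1-q\zeta)$. Then $\psi$ increases from $0$ to $\pi$, and taking real parts gives $\cos\psi=1-2\theta_\kappa(p)$. Since

$$(1-q^D\zeta^D)e^{\mathrm i\psi}=(\zeta-q)\sum_{j<D}(q\zeta)^j,$$

the function $W(p)=\cos\psi-q^D\cos(D\phi+\psi)$ is a polynomial of degree at most $D$. Its endpoint values are $W(0)=1-q^D$ and $W(1)=-1+(-q)^D$.

For (a), set

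$$S(p)=1-q^D(1-p)-(-q)^Dp,\qquad P_1=\frac{S-W}2,\qquad P_0=\frac{S+W}2.$$

The endpoint conditions hold. The two approximation errors have sum $1-S$ and difference $\pm(\cos\psi-W)$. Both are at most $q^D$ in absolute value, and $|a|+|b|=\max\{|a+b|,|a-b|\}$.

For (b), the angle $D\phi+\psi$ increases from $0$ to $(D+1)\pi$. Hence $\cos\psi-W$ alternates between $\pm q^D$ at $D+2$ points. The divided-difference weights at these points alternate in sign and annihilate polynomials of degree at most $D$. Normalize their positive and negative parts to probability measures. The two integrals of $\cos\psi$ then differ by $2q^D$. ∎

**Proof of Theorem 3.1.** For each response, draw a bit $\xi$ with mean $(e^{tr}-1)/(\kappa-1)$. On a fixed prompt, let $p=\Pr(\xi=1)$ and $g_b=\mathbb E[r_G\mid\xi=b]$, with $g_b=0$ if the event is null. Since $1+(\kappa-1)\xi$ has conditional mean $e^{tr}$,

$$\mathbb E_{\pi_t}[r_G\mid x]=g_1\theta_\kappa(p)+g_0(1-\theta_\kappa(p)).$$

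For $1\le D\le k$, let $f_j^{(b)}$ be the order-$k$ coefficients of $P_b$. Let $X=\sum_i\xi_i$, and let $\bar g_b$ be the mean label among responses with $\xi_i=b$. Define

$$S_D=f_X^{(1)}\bar g_1+f_X^{(0)}\bar g_0-\frac1k\sum_ir_G(x,y_i).\tag{2}$$

An empty mean has coefficient zero, because $P_1(0)=P_0(1)=0$. Conditioning on the bits shows that the first two terms have mean $g_1P_1(p)+g_0P_0(p)$. Thus $|\mathbb ES_D-G_t|\le q^D$. Taking $D=k$ proves the bias bound and the upper bound on the width.

For the lower bound, associate a *two-level instance* with each finitely supported law $\mu$. A prompt has a parameter $p\sim\mu$. Its responses have $(r,r_G)=(B,1)$ with probability $p$, and $(0,-1)$ otherwise. Then

$$G_t=2\int(\theta_\kappa(p)-p)\,d\mu,$$

and the score law depends only on the first $k$ moments of $\mu$. Apply Lemma A.2(b) with $D=k$. ∎

### A.3 The limiting minimax error

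**Proof of Theorem 3.2.** Fix $\varepsilon\in(0,1/2)$. Note that $d\ge\min\{k,\sqrt{k(\log n)/2}\}\to\infty$.

*Upper bound.* Average (2) over the prompts, with $D=\lfloor(1-\varepsilon)d\rfloor$. Since $|P_b|\le2$ on $[0,1]$, Lemma A.1(a) gives $|S_D|\le9\varepsilon^{-1/2}n^{(1-\varepsilon)/2}$. The error is at most $q^D+9\varepsilon^{-1/2}n^{-\varepsilon/2}$. The inequality $x^b\le x+1-b$ for $x,b\in(0,1]$ gives $q^D\le q^d+\varepsilon+1/d$. These bounds are uniform in $q$, and $\varepsilon$ is arbitrary.

*Lower bound.* By passing to subsequences, it suffices to assume $q^d\to\gamma>0$ and prove $\liminf\mathrm{Err}_{n,k}\ge\gamma$ in each of two cases. Under this assumption $q\to1$, $\log(1/q)\sim2/\sqrt\kappa$, and $d/\sqrt\kappa$ is bounded. We use two-level instances, for which the counts of rewarded responses are sufficient.

*Case 1: $k\le2\log^3n$.* Take $\mu_\pm$ from Lemma A.2(b) with $D=\lceil(1+\varepsilon)d\rceil$. Let $\mu_0$ be a finitely supported law sharing its first $k$ moments with the uniform law, as given by Gauss quadrature. Use the laws $(1-\varepsilon)\mu_\pm+\varepsilon\mu_0$. Their gains differ by $2(1-\varepsilon)q^D$, and every count has probability at least $\varepsilon/(k+1)$.

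If $D\ge k$, the count laws coincide. Otherwise $d<k$, and convexity gives $2kI(D/k)\ge(1+\varepsilon)\log n$. By Lemma A.1(b), the $\chi^2$ divergence for one prompt is at most

$$16k^2(k+1)^2\varepsilon^{-1}n^{-1-\varepsilon}=o(1/n).$$

The two banks therefore have total variation $o(1)$. The limiting error is at least $(1-\varepsilon)\gamma^{1+\varepsilon}$.

*Case 2: $k>2\log^3n$.* Put

$$\delta=\frac{\log^3n}{k},\qquad k'=\lceil(1+\varepsilon)\log^3n\rceil,\qquad\kappa'=1+(\kappa-1)\delta,$$

and let $q',d'$ correspond to $(n,k',\kappa')$. We have $d\sim\sqrt{k\log n}$ and $d'\sim\sqrt{k'\log n}$. Boundedness of $d/\sqrt\kappa$ implies $\kappa\delta\to\infty$. Hence $\kappa'\sim\kappa\delta$ and $(q')^{d'}\to\gamma^{\sqrt{1+\varepsilon}}$.

Take the two laws from Case 1 for $(n,k',\kappa')$, and multiply their parameter by $\delta$. Their first moments still agree. Since $\theta_\kappa(\delta p)=(\kappa\delta/\kappa')\theta_{\kappa'}(p)$, the gain difference changes by a factor $1+o(1)$.

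A $\mathrm{Bin}(k,\delta p)$ count can be generated by drawing $X'\sim\mathrm{Bin}(k,\delta)$ and counting the successes among the first $X'$ terms of a $\mathrm{Bernoulli}(p)$ sequence. By Chernoff's bound, $X'\le k'$ on all prompts except with probability $n\exp(-\varepsilon^2\log^3n/3)=o(1)$. On that event, the new bank can be simulated from the bank of Case 1. The total variation is again $o(1)$, and the limiting error is at least $(1-\varepsilon)\gamma^{(1+\varepsilon)^{3/2}}$.

Let $\varepsilon\downarrow0$ in both cases. ∎

### A.4 Rank identities and the upper bound

**Proof of Proposition 4.1.** Fix a prompt. The variable $T=Ve^{-tr(y)}$, with $y\sim\pi_0$, has a continuous distribution function $F_T$. Thus $u=F_T(T)$ is uniform, and $\{u\le a\}=\{T\le s_x\}$ almost surely.

Given $u\le a$, the response has law $\pi^{t,a}$. Given also $y$, the variable $V$ is uniform on $(0,a\pi^{t,a}(y)/\pi_0(y))$. Consequently,

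$$\mathbb E[\log V\mid u\le a]=\mathrm{KL}(\pi^{t,a}\|\pi_0)+\log a-1.$$

Given $(y_i,V_i)$, the rank $R_i$ is $\mathrm{Bin}(k-1,u_i)$. For integrable $h$, it follows that

$$\mathbb E[c_{R_i}h(y_i,V_i)]=\mathbb E[Q(u)h(y,V)]=\int\mathbb E[h\mid u\le a]\,\omega(da).$$

Take $h=r_G$ and $h=\log V$, and average over prompts. ∎

**Bias and variance.** Normalization gives $a\le s_x\mathbb E_{\pi_0}e^{tr}$, so $\pi^{t,a}\ge\pi_0\min\{w_t,1/a\}$. On each prompt, $\mathrm{TV}(\pi^{t,a},\pi_t)\le\pi_t(w_t>1/a)$. Hence, for every $\kappa>0$,

$$|\bar U(t)-U(\pi_t)|\le2\tau_t(\kappa)+2\,\omega(a>1/\kappa).\tag{3}$$

Put $A=k^{-1}\sum_j|c_j|$. The ranks form a uniform permutation, so $\mathbb E|c_{R_i}c_{R_{i'}}|\le2A^2$ for $i\ne i'$. Therefore

$$\operatorname{Var}\widehat U_t\le\frac{\sum_jc_j^2}{kN}+\frac{2A^2}{n}\le\frac{3A^2k}{N}.\tag{4}$$

**Lemma A.3.** *Let $\lambda=N/k\ge2$, let $J\ge4$ be an integer, and suppose $K\ge9J^2$. There is an admissible $\omega$ with*

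$$A\le C3^J\lambda^{1/4},\qquad\omega(a>36J^2s/K)\le(5/2)^Js^{2-J}\quad\text{for all }s\ge1.$$

*Proof.* Let $m=\lfloor\sqrt K/(3J)\rfloor$, so that $m^2\ge K/(36J^2)$ and $Jm\le k/3$. For $a=\sin^2(\phi/2)$, take the Fejér polynomial

$$F(a)=\left(\frac{\sin(m\phi/2)}{m\sin(\phi/2)}\right)^2.$$

It has degree $m-1$ and satisfies $0\le F(a)\le\min\{1,(m^2a)^{-1}\}$. Also $F\ge4/\pi^2>2/5$ on $[0,m^{-2}]$.

Let $\omega(da)\propto aF(a)^J\,da$. Its density is at most

$$2(5/2)^Jm^4a\min\{1,(m^2a)^{-J}\}.$$

Integration gives $\omega(a>s/m^2)\le(5/2)^Js^{2-J}$, which implies the tail bound. It also gives $0\le u^2Q(u)\le3(5/2)^J/m^2$ on $[0,1]$.

The polynomial $u^2Q(u)$ has degree at most $J(m-1)+3\le Jm$, so $\omega$ is admissible. Its order-$(k+1)$ coefficient at index $j+2$ is $c_j(j+1)(j+2)/(k(k+1))$. Apply Lemma A.1(a) with $\varepsilon=1/2$, and sum over $j$ using $\sum_j1/((j+1)(j+2))\le1$. This gives

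$$A\le C(5/2)^J\frac{k}{m^2}\,e^{2J^2m^2/k}.$$

Since $\lambda\ge2$, we have $K\ge k$ and hence $k/m^2\le36J^2$. Finally, $2J^2m^2/k\le\frac14\log(1+\lambda)$. ∎

**Proof of Theorem 4.2.** Put $\kappa=c\varepsilon^3K$ and $\lambda_0=C_0\varepsilon^{-4}$, with $C_0$ large and then $c$ small. We choose $\omega$ so that $\operatorname{Var}\widehat U_t\le\varepsilon^2/16$ and $\omega(a>1/\kappa)\le\varepsilon/8$. The theorem then follows from (3), because the mean label estimates $U(\pi_0)$ with error at most $n^{-1/2}$.

If $\lambda\ge\lambda_0$ and $K\ge144$, use Lemma A.3 with $J=4$ and $s=1/(576c\varepsilon^3)$. By (4), the variance is at most $C\lambda^{-1/2}$. The tail is at most $40/s^2$. Both requirements hold.

Otherwise, take

$$Q(u)=b(1-u)^{b-1},\qquad b=\min\{k,\lceil\varepsilon^2N/64\rceil\}.$$

This corresponds to $\omega=\mathrm{Beta}(2,b-1)$, or to $\omega=[1]$ if $b=1$. In both cases $\omega$ has mean $2/(b+1)$. The weights $c_j=b\binom{k-1-j}{b-1}/\binom{k-1}{b-1}$ lie in $[0,b]$, and $A=1$. By (4), the variance is at most $b/N+2/n\le\varepsilon^2/64+3/n$.

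In this case either $K<144$ or $K\le k\log(1+\lambda_0)\le Ck/\varepsilon^2$. Since also $K\le N$, we have $b\ge c'\varepsilon^2K$ for an absolute $c'>0$. Markov's inequality bounds the tail by $2\kappa/b\le\varepsilon/8$. ∎

### A.5 The lower bound for adaptive designs

**Proof of Theorem 4.3.** Put

$$\eta=\varepsilon/30,\qquad p_0=\eta^2/K,\qquad\kappa=1+2/(\eta p_0).$$

Since $K\ge\log2$, we have $p_0<1$ and $\kappa\le C\varepsilon^{-3}K$.

*A signed measure.* If $N\le k$, let $\nu=[p_0]$. Otherwise, set

$$L=\min\{k,\lceil\log(1+N/k)\rceil\},\qquad\delta=\eta L/k,\qquad p_j=\delta j^2/L^2\quad(1\le j\le L).$$

Since $kL\le2K$, we have $p_0\le2\eta p_1$. Define

$$\nu=[p_0]-\sum_{j=1}^L\alpha_j[p_j],\qquad\alpha_j=\frac{p_0}{p_j}\prod_{1\le i\le L,\ i\ne j}\frac{p_0-p_i}{p_j-p_i}.$$

Lagrange interpolation of $p^{m-1}$ shows that $\int p^m\,d\nu=0$ for $1\le m\le L$. Moreover,

$$|\alpha_j|\le\frac{p_0}{p_j}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{p_0}{p_j}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac{4\eta}{j^2}.$$

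Thus $\sum_j|\alpha_j|\le8\eta$.

*Two random instances.* Let $D_X$ and $\pi_0$ be uniform. Independently for each prompt, draw $p_x$ from $|\nu|/\|\nu\|$, where $\|\nu\|$ is the total mass of $|\nu|$. In world $\pm$, put $\sigma_x=\pm\operatorname{sign}\nu(\{p_x\})$.

Give every response an independent uniform target in $\{-1,1\}$, and independently *mark* it with probability $p_x$. A marked response receives the score $t^{-1}\log\kappa$ from $r_1$ if its target equals $\sigma_x$, and from $r_2$ otherwise. All other scores are zero. Both likelihood ratios at strength $t$ are at most $\kappa$.

Let the numbers of prompts and responses grow. In world $+$, the gain of $r_1$ converges in probability to

$$\frac1{\|\nu\|}\int\frac{(\kappa-1)p}{2+(\kappa-1)p}\,d\nu\ \ge\ \frac{1-9\eta}{1+8\eta}\ >\ 1-\varepsilon.$$

The gain of $r_2$ converges to the negative of this number. In world $-$, the roles are exchanged.

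The KL curves of both candidates, in both worlds, converge pointwise in probability to one strictly increasing function. Let $\rho$ be its value at $t$. Then $t_{r_i}(\rho)\to t$ in probability. The gains are uniformly Lipschitz in the strength, because the scores are bounded. We can therefore fix finite spaces for which properties 1 and 2 hold in both senses, with ratio bound $2\kappa$, except with probability $\eta$ in each world.

*Reduction of the transcript.* For a static design, condition on the labeling stage. It has the same law in both worlds and is independent of the parameters and marks. Suppose it labels $\ell_x$ responses to prompt $x$.

Let $W_x$ consist of $k$ independent $\mathrm{Bernoulli}(p_x)$ bits, together with $\sigma_x$ if one of the first $\ell_x$ bits equals $1$. The scoring stage can be simulated from the independent variables $W_x$ without knowing the world. Use the first $\ell_x$ bits as the marks of the labeled responses, and use the other bits in order for new queries. A marked labeled response is assigned to a candidate using $\sigma_x$. A marked unlabeled response is assigned by a fair coin, because its target is an unseen independent sign.

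For a target-aware design, condition on $r_G$. Use the same variables with $\ell_x=k$ for the at most $n$ prompts, in order of first visit, and use their bits in query order.

A bit pattern with no $1$ among its first $\ell_x$ entries has the same probability in both worlds. Any other pattern with $j$ ones contributes $|\int p^j(1-p)^{k-j}d\nu|/\|\nu\|$ to the total variation of $W_x$. Summing over the position of a labeled $1$, and then over prompts, bounds the total variation between transcripts by

$$\frac N{\|\nu\|}\sum_j\Big|\int p\,\beta_{k-1,j}(p)\,d\nu\Big|.\tag{5}$$

*Bounding (5).* If $N\le k$, then $K\ge N\log2$, and (5) equals $Np_0\le\eta$. If $N>k$ and $L=k$, it vanishes. In the remaining case $N/k\le e^L$. Applying (1) to the measure $p\,\nu(dp)$ bounds (5) by

$$N\delta\sum_{m\ge L}\Big(\frac{2ek\delta}{m}\Big)^m\le2\eta L(2e^2\eta)^L\le\eta.$$

Averaged over the two worlds, the design therefore chooses incorrectly with probability at least $(1-\eta)/2$. Discarding the exceptional instances loses at most $\eta$. Some remaining instance satisfies property 3. ∎

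**Proof of Corollary 4.4.** Since $z\log z\ge-1/e$, we have $\mathbb E_x\mathbb E_{\pi_t}(\log w_t)_+\le\rho+1$. Thus $\tau_t(\kappa)\le(\rho+1)/\log\kappa$ for $\kappa>1$. For $\rho\le H$, Theorem 4.2 gives error at most $\varepsilon+2\rho/H+o(1)$. For $\rho>H$, the zero estimator has error at most $2$.

For the lower bound, place the preceding construction on prompts of total mass $b=\min\{1,\rho/\log\kappa\}$, and set all rewards to zero elsewhere. Then $\rho_{r_1}(t)\le\rho$. Make the prompt set large enough that a bank repeats one of these prompts with probability at most $\eta$. Without repeats, the bank can be simulated by a static design.

After conditioning on the nonexceptional instances, the two mixtures of bank laws have total variation $O(\varepsilon)$. The gain of $r_1$ is at least $b(1-\varepsilon)$ in one world and at most $-b(1-\varepsilon)$ in the other. The two-point bound, applied to these mixtures, gives error at least $b(1-O(\varepsilon))$. Finally, $\log\kappa=H+O(\log(1/\varepsilon))$ and $\varepsilon$ is arbitrary. ∎

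### A.6 Matched KL distance

**Lemma A.4.** *For every admissible $\omega$ and all $t,t'>0$,*

$$|\bar U(t)-\bar U(t')|\le\sqrt{2|\bar\rho(t)-\bar\rho(t')|}.$$

*Proof.* Fix a prompt, a value $a$, and $t<t'$. Write $\pi=\pi^{t,a}$, $\pi'=\pi^{t',a}$ and $\Delta=\sum_y(\pi'-\pi)r$. We have $\log(\pi/\pi_0)=tr+\text{const}-\chi$, where $\chi\ge0$ vanishes unless $\pi=\pi_0/a$. Since $\pi'\le\pi_0/a$, it follows that $\sum_y(\pi'-\pi)\chi\le0$. Hence

$$\mathrm{KL}(\pi'\|\pi_0)-\mathrm{KL}(\pi\|\pi_0)-\mathrm{KL}(\pi'\|\pi)=\sum_y(\pi'-\pi)\log\frac{\pi}{\pi_0}\ge t\Delta.$$

Adding the same inequality with the roles exchanged gives $(t'-t)\Delta\ge0$. Therefore $\mathrm{KL}(\pi'\|\pi)\le\mathrm{KL}(\pi'\|\pi_0)-\mathrm{KL}(\pi\|\pi_0)$. Apply Pinsker's inequality, and average over $x$ and $a$ using Jensen's inequality. ∎

**Proof of Theorem 4.5, part 1.** Split the bank into two parts of $\lfloor n/2\rfloor$ prompts. Each has a value $K'\ge K/2$. Choose $J=\lceil C_1\log(H/\varepsilon)\rceil\ge4$ so that

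$$\zeta:=25\cdot2^{-J}H\le\varepsilon^2/64.$$

Put $\kappa=cK/\log^2(H/\varepsilon)$. For small $c$, we have $\kappa\le K'/(180J^2)$. We may assume $\kappa\ge1$, since otherwise no instance meets the hypothesis. Lemma A.3 then applies, and $s=5$ gives

$$\omega(a>1/\kappa)\le\zeta/H,\qquad A\le C3^Jn^{1/4}.$$

Let $t^*=t_r(\rho)$. For $a\le1/\kappa$, we have $\pi^{t^*,a}=\pi_{t^*}$. For larger $a$, both policies have KL distance in $[0,H]$. Thus

$$|\bar\rho(t^*)-\rho|\le\zeta,\qquad|\bar U(t^*)-U(\pi_{t^*})|\le2\zeta.\tag{6}$$

On the first part of the bank, use the same variables $V_i$ for all $t$ and break rank ties by index. Two responses change order at most once as $t$ varies, so there are at most $nk^2+1$ rank configurations. Choose $\hat t$ to minimize $|\widehat\rho_t-\rho|$ over $t>0$.

Let $Z=\sup_t|\widehat\rho_t-\bar\rho(t)|$. A prompt's contribution $k^{-1}\sum_ic_{R_i}\log V_i$ is bounded in absolute value by $A\max_i|\log V_i|$, whose second moment is at most $CA^2\log^2(ek)$. Symmetrization and the maximal inequality for finitely many Rademacher sums give

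$$\mathbb EZ\le CA\log(ek)\sqrt{\log(enk)/n}\le\varepsilon^2/64.$$

The last step uses $k\le K$, $3^J\le(H/\varepsilon)^{O(1)}$ and $n\ge(H/\varepsilon)^C$.

By (6) and the choice of $\hat t$, we have $|\bar\rho(\hat t)-\bar\rho(t^*)|\le2Z+2\zeta$. Lemma A.4 gives

$$\mathbb E|\bar U(\hat t)-\bar U(t^*)|\le2\sqrt{\mathbb EZ+\zeta}\le\varepsilon/2.$$

No bound on $w_{\hat t}$ is needed. Output $\widehat G_{\hat t}$ computed on the second part. Conditional on $\hat t$, (4) shows that it estimates $\bar U(\hat t)-U(\pi_0)$ with error at most $C3^Jn^{-1/4}\le\varepsilon/4$. Together with (6), this proves the claim. ∎

**Proof of Theorem 4.5, parts 2 and 3.** For a finitely supported law $\mu$, let a prompt have parameter $p\sim\mu$. A reference response consists of a uniform sign $\sigma$ and an independent bit $\xi\sim\mathrm{Bernoulli}(p)$. Put

$$r_G=\sigma,\qquad r=\sigma+M\xi.$$

The Gibbs policy factorizes, and $G_t=\tanh t$. For fixed $t>0$, as $M\to\infty$,

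$$\rho_r(t)\to I(\tanh t)+\Phi(\mu),\qquad\Phi(\mu)=\int_{p>0}\log(1/p)\,d\mu.$$

Monotonicity of $\rho_r$ gives, for $v\in(0,1)$,

$$G_\rho\to v\ \text{ if }\rho=\Phi(\mu)+I(v),\qquad G_\rho\to0\ \text{ if }0<\rho\le\Phi(\mu).\tag{7}$$

If $\mu$ is supported on $\{0\}\cup[1/\kappa,1]$, then $w_t\le2\kappa$ for all $t$ and $M$.

For $1\le L\le k$, put $\delta=L/(30k)$ and take $\kappa>1/\delta$. Let $p_0<\dots<p_L$ be the extremal points of the degree-$L$ Chebyshev polynomial on $[1/\kappa,\delta]$. Let $\alpha_j$ be the Lagrange weights for extrapolation from these points to zero. They alternate in sign, so extrapolating the Chebyshev polynomial itself gives

$$\Lambda:=\sum_j|\alpha_j|=\cosh\!\Big(2L\operatorname{artanh}\frac1{\sqrt{\kappa\delta}}\Big).$$

The positive and negative parts of $[0]-\sum_j\alpha_j[p_j]$ each have mass $(1+\Lambda)/2$. Normalize them to obtain $\mu_+$ and $\mu_-$, which share their first $L$ moments.

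For $j\ge1$, the $j$th divided difference of $\log(1/p)$ has sign $(-1)^j$. Every term of Newton's interpolation formula at zero is therefore nonnegative, and the first term is $\log\kappa$. Hence

$$\Phi(\mu_-)-\Phi(\mu_+)=\frac2{1+\Lambda}\sum_j\alpha_j\log\frac1{p_j}\ge\frac{\log\kappa}{\Lambda}.\tag{8}$$

*Part 2.* Take $L=\min\{k,\lceil\log(1+n)\rceil\}$ and $\kappa=C_2K/\log^2H$. The inequalities $n\ge H$ and $k\ge\sqrt K$ imply $L\ge\log H$. Since $K\ge kL/2$,

$$\kappa\delta\ge\frac{C_2L^2}{60\log^2H}.$$

For large $C_2$, this gives $\kappa\delta\ge4$ and $\log\Lambda\le4L/\sqrt{\kappa\delta}\le\frac12\log H$. For large $H$, the difference (8) then exceeds $\log2$. Put $\rho=\Phi(\mu_+)+I(3/4)$. By (7), the two gains tend to $3/4$ and $0$.

If $L=k$, the score laws coincide. Otherwise $n\le e^L$, and (1) bounds the total variation between the banks by

$$\frac n2\sum_{m>L}(e/15)^m\le\frac e{15}\Big(\frac{e^2}{15}\Big)^L\le\frac1{10}.$$

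For large $M$, the two-point bound gives error at least $1/4$.

*Part 3.* Take $L=k$, so that the score laws coincide, and let $\kappa\to\infty$. Then $\Lambda=1+O_k(1/\kappa)$, and $\mu_+$ has mass $O_k(1/\kappa)$ away from zero. Thus $\Phi(\mu_+)\to0$, while $\Phi(\mu_-)\to\infty$ by (8). Choose $\kappa$ large and then $M$ large, and apply (7).

Finally, data processing and convexity show that a policy with gain $v\ge0$ has mean KL distance at least $I(v)$. Tilting $\sigma$ alone attains this value. ∎

## B Related work

**Static RM evaluation.** Anonymous (2027) introduce the identification question studied here, including its matched-KL form. They fix the target and vary the candidate within a known linear class. We vary the instance without such a class and prove matching upper and lower bounds. Lamparth et al. (2026) obtain non-identification by changing the reference policy, whereas Theorem 4.3 holds for a fixed, known reference. Monteiro Paes et al. (2026) estimate the reward–KL frontier by plugging in reference samples, and prove consistency as the number of responses per prompt grows. The mechanism in Theorem 4.5(3), in which rare large rewards absorb the KL budget, is that of Kwa et al. (2024). Our construction additionally hides it from the entire score law.

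**Few observations from many populations.** The closest statistical result is that of Zhang et al. (2026). They establish the scale $\min\{k^2,k\log n\}$ for pass@$M$ extrapolation, also under adaptive sampling, with risk bounds whose exponents agree up to constant factors. Singh & Singh (2026) study the corresponding identified sets. The same two scales underlie the learning of binomial mixtures (Tian et al., 2017; Vinayak et al., 2019), and a logarithmic extrapolation gain appears in unseen-species prediction (Orlitsky et al., 2016). These scales are therefore not new.

Our contributions are their attainment for Gibbs optimization of arbitrary real-valued rewards, the dependence on a separate label budget, the converse for target-aware designs, and the smaller matched-KL horizon. For the Gibbs functional, Theorem 3.2 also determines the limiting error itself, including the crossover between the two scales. Lemma A.1(a) is a relative of the coefficient bounds of Vinayak et al. and Zhang et al., with the exponent needed for that limit.

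**Importance sampling and ranks.** Chatterjee & Diaconis (2018) relate the sample size of importance sampling to the KL divergence, and Cardoso et al. (2022) reduce the bias of its self-normalized form. Ranking by a weight divided by a uniform variable is priority sampling (Duffield et al., 2007). Capped likelihood ratios are standard in approximate rejection sampling (Block & Polyanskiy, 2023), and rank weights give the usual unbiased estimator of Best-of-$j$ utility (Nakano et al., 2021). Proposition 4.1 combines these devices and also recovers the KL distance from the auxiliary noise. Lemma A.4 rests on the Pythagorean inequality of Csiszár (1975).

**Polynomial approximation.** The equioscillating remainder in Lemma A.2 is Chebyshev's classical best approximation to a simple pole (Achieser, 1956). We add the endpoint correction that keeps the same error for arbitrary targets. Davezies et al. (2021) use best polynomial approximation to bound partially identified effects in short panels. Our lower bounds follow the moment-matching method (Wu & Yang, 2019), and the use of squares as nodes in Appendix A.5 comes from Špalek (2008).
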